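# The price of inexact dual gradients in federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Fang and Friedlander proposed federated dual coordinate descent (FedDCD) and an accelerated variant. They conjectured that acceleration survives when each client only reduces the squared error of a warm start by a factor $\delta$. We show that this fails for every fixed $\delta>0$, and we determine the best possible rate for stationary methods, that is, linear methods that apply the same randomized update in every round. With condition number $\kappa$, $\delta\le 1/2$, and $\tau$ of $N$ clients per round, the optimal number of rounds per digit of accuracy is
$$\Theta\Big(\frac N\tau\big(\kappa^{1/2}+\delta^{1/3}\kappa^{2/3}\big)\Big).$$
The lower bound allows any finite memory and any linear warm-start rule. A new variant of FedDCD attains it, improving the known dependence for constant $\delta$ from $\kappa$ to $\kappa^{2/3}$.

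## 1 Introduction

In federated learning, $N$ clients train a common model while keeping their data local. They solve
$$\min_{w\in\mathbb R^d}\ \sum_{i=1}^N f_i(w),\tag{P}$$
where only client $i$ can access $f_i$, and only a random cohort of $\tau$ clients is available in each round.

Fan, Fang and Friedlander [1] apply random block coordinate descent to the dual of (P). Their method FedDCD needs $O((N/\tau)\kappa\log(1/\epsilon))$ rounds, and its accelerated version AccFedDCD needs $O((N/\tau)\sqrt\kappa\log(1/\epsilon))$.

Each dual gradient is the solution of a local training problem, so exact gradients are expensive. They therefore introduce an oracle that only shrinks the squared error of an initial guess by a factor $\delta$. This lets every client choose its own solver and run it for a fixed number of steps. They show that FedDCD keeps its rate with $\delta\approx1/4$, and conjecture in their Section 6 that AccFedDCD also keeps its rate with this oracle.

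Our contributions are the following.

1. We give a damped version of FedDCD that needs $O((N/\tau)(\kappa^{1/2}+\delta^{1/3}\kappa^{2/3})\log(\kappa/\epsilon))$ rounds, with one oracle call per participant.
2. We prove that no stationary method has a better linear rate, up to an absolute constant, for any $N$ and $\tau$. This class contains FedDCD, AccFedDCD and all their retunings.
3. We disprove the conjecture for fixed $\delta$. Once $\delta\sqrt\kappa$ exceeds an absolute constant, AccFedDCD can amplify its initial error by an arbitrarily large factor.
4. We determine the local work needed for full acceleration. A cap on the number of calls per participant must be about $\log\kappa/(2\log(1/\delta))$. Without a cap, twelve calls on average suffice.

## 2 Related work

Accelerated dual methods for distributed optimization were developed by Scaman et al. [2], and FedDCD builds on the coordinate method of Necoara et al. [3]. Apart from [1], the closest work is that of Liu, Sun and Yin [4]. They keep acceleration with warm-started dual gradients, using a number of local steps that contains a factor $\log\kappa$. The same factor appears in Catalyst [5]. Carmon et al. [6] remove it in expectation by multilevel Monte Carlo, and we borrow their device in Corollary 6.2. Accelerated federated methods that use primal gradients, such as [7], work with a different oracle.

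Other error models are known to obstruct acceleration. Devolder et al. [8] treat additive errors. Vasin and Gasnikov [9] give a lower bound on quadratics for errors proportional to the gradient. Gürbüzbalaban et al. [10] show that a fixed delay prevents Nesterov's tuning from accelerating. These bounds do not apply to the oracle of [1], whose error vanishes whenever the gradient is predicted correctly.

Stationary methods have been studied as linear dynamical systems in [11, 12, 13]. Goujaud et al. [14] show that heavy-ball tunings that accelerate on quadratics can cycle on other functions. Our Theorem 5.1 is a statement of the same kind, with a different proof. Lemma C.1 adapts the gain-margin argument of [15]. Our algorithm combines linear coupling [16] with the gradient estimator of SEGA [17], and its analysis uses the idea of Hessian-driven damping [18].

## 3 Problem formulation

Let $G_i=f_i^*$ be the convex conjugate of $f_i$. The dual of (P) is
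$$\min_{y\in\mathcal C}\ G(y):=\sum_{i=1}^N G_i(y_i),\qquad \mathcal C=\Big\{y\in\mathbb R^{Nd}:\sum_i y_i=0\Big\}.\tag{D}$$
The solutions $w^*$ of (P) and $y^*$ of (D) satisfy $w^*=\nabla G_i(y_i^*)$ for every $i$.

### 3.1 Assumptions and notations

**Assumption 3.1 (Conditioning).** After rescaling, each $f_i$ is $1$-strongly convex and $\kappa$-smooth, with $\kappa\ge2$. Equivalently, each $G_i$ is $1$-smooth and $\mu$-strongly convex, with $\mu=1/\kappa$.

**Definition 3.2 ($\delta$-inexact oracle [1]).** Given a query $y$ and a guess $q$, the oracle of client $i$ returns a possibly random reply $w$ such that
$$\mathbb E\|w-\nabla G_i(y)\|^2\le\delta\,\|q-\nabla G_i(y)\|^2 .$$
It is *unbiased* if also $\mathbb Ew=\nabla G_i(y)$.

Throughout, $0\le\delta\le1/2$ and $2\le\tau\le N$. We write
$$r=\frac{\tau-1}{N-1},\qquad \Lambda=\max\{\kappa^{1/2},\,\delta^{1/3}\kappa^{2/3}\},\qquad R^2=\|y^*\|^2+N\|w^*\|^2 .$$
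Note that $r\le\tau/N\le2r$ and $\Lambda\le\kappa$.

**Definition 3.3 (Stationary method).** The method stores a finite list $s$ of vectors in $\mathbb R^d$, all initially zero. The query $y_i$ and the guess $q_i$ of client $i$ are fixed linear combinations of these vectors. Round $t=0,1,\dots$ proceeds as follows.

1. A variable $\omega_t$ is drawn from a fixed distribution on a finite set, independently of the past. It determines a cohort $I_t$ that contains each client with probability $p>0$.
2. Each $i\in I_t$ calls its oracle on $(y_i^{(t)},q_i^{(t)})$ and obtains $w_i^{(t)}$.
3. The list becomes $s^{(t+1)}=\mathsf A(\omega_t)s^{(t)}+\sum_{i\in I_t}\mathsf B_i(\omega_t)w_i^{(t)}$.

All coefficients are scalars. They may depend on $N,\tau,\kappa,\delta$, but not on $d$ or on the functions.

The vectors may be held by the server or by the clients. The definition allows several momentum terms, extrapolated warm starts, and coin flips that decide whether to move or to refine the current gradient.

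FedDCD is stationary with $p=\tau/N$. An iteration of AccFedDCD evaluates gradients at one point on two cohorts. Taking their union as $I_t$ makes it stationary with $p\le2\tau/N$.

As in [1], the replies serve as the primal models. We measure
$$\mathrm{err}_t=\mathbb E\sum_{i\in I_t}\|w_i^{(t)}-w^*\|^2 .$$

**Definition 3.4 (Time constant).** A method has time constant $T\ge1$ if there is a number $C$ such that $\mathrm{err}_t\le Ce^{-t/T}R^2$ for all $t$, all dimensions, all functions satisfying Assumption 3.1, and all $\delta$-inexact oracles. The number $C$ may depend arbitrarily on the method and on $N,\tau,\kappa,\delta$.

## 4 Damped federated dual coordinate descent

Each client keeps two dual iterates $y_i,z_i$, a direction $v_i$, and its last reply $q_i$. The directions track the gradient of $G$ on $\mathcal C$. When $\delta$ is large, the momentum is weaker than in AccFedDCD. The gradients then change more slowly, so the warm starts are more accurate.

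**Algorithm 1 (Damped FedDCD).** The parameters are $\eta$ and $\gamma$. All vectors start at zero. In each round:

1. Draw a uniformly random cohort $I$ of size $\tau$.
2. Each $i\in I$ calls its oracle on $(y_i,q_i)$, obtains $w_i$, sets $q_i\leftarrow w_i$, and uploads $w_i-v_i$.
3. The server returns $c_i=(w_i-v_i)-\frac1\tau\sum_{j\in I}(w_j-v_j)$ to each $i\in I$. The other clients use $c_i=0$.
4. Every client makes the simultaneous updates
$$y_i\leftarrow y_i+r\big(\gamma(z_i-y_i)-\eta v_i\big),\qquad z_i\leftarrow z_i-\gamma\kappa\,(rv_i+c_i),\qquad v_i\leftarrow v_i+c_i .$$

**Theorem 4.1 (Convergence rate of damped FedDCD).** There are absolute constants $\eta>0$ and $C_0$ such that Algorithm 1 with $\gamma=\eta/\Lambda$ satisfies
$$\mathbb E\big[G(y^{(t)})-G(y^*)\big]+\mathrm{err}_t\ \le\ C_0\,\kappa^2\Big(1-\frac{\eta r}{10\Lambda}\Big)^tR^2 .$$
If the oracles are unbiased, the same holds with $\Lambda$ replaced by $\sqrt\kappa$, both in $\gamma$ and in the bound.

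### 4.1 Applicability under federated learning

Algorithm 1 communicates exactly as FedDCD does. Each participant sends and receives one vector, and the server stores nothing between rounds. The iterates stay dual feasible, and no similarity between clients is assumed. Table 1 compares the rates.

| Method | Oracle | Time constant |
|---|---|---|
| FedDCD [1] | $\delta\approx1/4$ | $O((N/\tau)\kappa)$ |
| AccFedDCD [1] | exact | $O((N/\tau)\sqrt\kappa)$ |
| AccFedDCD (Corollary 5.3) | $\delta\ge C_1/\sqrt\kappa$ | none |
| Algorithm 1 (Theorem 4.1) | $\delta\le1/2$ | $O((N/\tau)\Lambda)$ |
| Any stationary method with $p\le 2\tau/N$ (Theorem 5.2) | $\delta\le1/2$ | $\Omega((N/\tau)\Lambda)$ |

*Table 1: Time constants of dual methods.*

## 5 Complexity lower bound under inexact oracles

Our main result says that a method that is too fast on the simplest problems must be unstable on others.

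**Theorem 5.1 (Instability).** Suppose a stationary method satisfies the bound of Definition 3.4 on one-dimensional quadratic problems with exact oracles, and that
$$n:=\lceil24pT\rceil\ \le\ \delta^{1/3}\kappa^{2/3}/400 .$$
Then for every integer $J\ge1$ there is a problem in dimension $J(n+1)+1$, with $R^2\le\kappa^2+2$ and deterministic $\delta$-inexact oracles, on which
$$\max\Big\{1,\ \sup_t\mathrm{err}_t\Big\}\ \ge\ \frac{p}{100\,\kappa^2\sqrt T}\Big(\frac43\Big)^J .$$

The problem and the oracles depend on the method only through $n$. They are fixed before the cohorts are drawn, and the oracles have no memory.

**Theorem 5.2 (Lower bound).** Every time constant of a stationary method satisfies
$$T\ \ge\ \frac{\Lambda}{12000\,p}.$$

For $p=\tau/N$ this matches Theorem 4.1 up to an absolute constant. We have not optimized the constants.

**Corollary 5.3 (AccFedDCD).** There is an absolute constant $C_1$ with the following property. If $\delta\ge C_1/\sqrt\kappa$, then for every $N$ and $\tau$ the ratio $\sup_t\mathrm{err}_t/R^2$ of AccFedDCD is unbounded over problems and $\delta$-inexact oracles.

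The following picture explains the exponent; the proof is in Appendix C. One coordinate, the driver, is tied to $n$ followers by couplings with different amounts of slack. As the driver moves a unit distance, the couplings become taut one after another. Each produces a gradient of order $n^{-3/2}$ in a coordinate that the method has never seen and cannot predict.

A stationary method makes this move in about $n$ calls. The oracle can therefore push the driver with an average force of order $\sqrt\delta\,n^{-3/2}$. The restoring force is of order $1/\kappa$, so the push wins when $n\ll\delta^{1/3}\kappa^{2/3}$. Linking $J$ such stages compounds the effect.

## 6 The amount of local computation

Call a method *$K$-stationary* if Definition 3.3 is relaxed as follows. A participant makes between $1$ and $K$ calls at its query point, as determined by $\omega_t$. Each call after the first uses the preceding reply as its guess. All replies may enter the update, and the last one is used in $\mathrm{err}_t$.

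**Corollary 6.1 (Capped local work).** With cohorts of size $\tau$, the optimal time constant of $K$-stationary methods is
$$\Theta\big((N/\tau)(\kappa^{1/2}+\delta^{K/3}\kappa^{2/3})\big).$$
Hence the rate of exact AccFedDCD is attainable if and only if $\delta^K=O(\kappa^{-1/2})$.

The cap matters, because the debiasing device of [6] avoids the bound.

**Corollary 6.2 (Uncapped local work).** If each participant may make a random, unbounded number of calls with mean twelve, Algorithm 1 attains time constant $O((N/\tau)\sqrt\kappa)$.

## 7 Conclusion and future directions

With local solvers of fixed quality, the best exponent of $\kappa$ for stationary dual methods is $2/3$. The inexact rate in [1] can therefore be improved, but not to the accelerated rate.

The lower bound concerns dimension-free guarantees and worst-case oracles. It does not cover coefficients that depend on a round counter or on the data, nor methods that evaluate $\nabla f_i$ directly. It would be useful to know which concrete local solvers allow a better exponent, and what the optimal rate is in a fixed dimension.

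## References

[1] Z. Fan, H. Fang, M. P. Friedlander. A dual approach for federated learning. arXiv:2201.11183, 2022.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[3] I. Necoara, Y. Nesterov, F. Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. J. Optim. Theory Appl., 2017.

[4] Y. Liu, Y. Sun, W. Yin. Decentralized learning with lazy and approximate dual gradients. arXiv:2008.01748, 2020.

[5] H. Lin, J. Mairal, Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. JMLR, 2018.

[6] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. ICML, 2022.

[7] M. Grudzień, G. Malinovsky, P. Richtárik. Can 5th generation local training methods support client sampling? Yes! AISTATS, 2023.

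[8] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.

[9] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[10] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

[11] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[12] Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. JMLR, 2016.

[13] B. Hu, P. Seiler, A. Rantzer. A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints. COLT, 2017.

[14] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

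[15] V. Ugrinovskii, I. R. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. Automatica, 2023.

[16] Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. ITCS, 2017.

[17] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. NeurIPS, 2018.

[18] F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl., 2002.

[19] Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.

## A Structure of the appendix

Appendix B proves Theorem 4.1, and Appendix C proves Theorem 5.1. Appendix D derives the remaining results. We write $x_+=\max\{x,0\}$.

## B Convergence of damped FedDCD

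Let $\Pi$ be the orthogonal projector onto $\mathcal C$. Let $\Pi_I$ be the orthogonal projector onto the vectors of $\mathcal C$ supported on $I$. Comparing entries gives $\mathbb E\Pi_I=r\Pi$, as in [1, 3]. The vectors $y,z,v$ remain in $\mathcal C$.

Put $b=\gamma^2\kappa$ and assume $\eta\le1/16$. The choice $\gamma=\eta/\Lambda$ gives
$$\gamma\le\eta,\qquad b\le\eta^2,\qquad \eta\le b/\gamma,\qquad \delta b^2/\gamma\le\eta^3.\tag{1}$$

Fix a round and condition on the past. A superscript $+$ marks a value after the round, and $\mathsf D(X)=r^{-1}\mathbb E[X^+-X]$. Define
$$g=\Pi\nabla G(y),\qquad \Delta=v-g,\qquad u=\gamma(z-y)-\eta g,$$
$$A=\|q-\nabla G(y)\|^2,\qquad S=A+\|\Delta\|^2 .$$
Then $y^+=y+r(u-\eta\Delta)$, which is determined by the past. Set
$$Y=r^{-2}\langle\nabla G(y^+)-\nabla G(y),\,y^+-y\rangle=r^{-2}\langle g^+-g,\,y^+-y\rangle .$$
Since $G$ is convex and $1$-smooth,
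$$\|g^+-g\|^2\le\|\nabla G(y^+)-\nabla G(y)\|^2\le r^2Y.\tag{2}$$

Let $e_i=w_i-\nabla G_i(y_i)$ for $i\in I$, and $e_i=0$ otherwise. Then $c=\Pi_I(e-\Delta)$ and $\mathbb E\|e\|^2\le2r\delta A\le rA$.

**Lemma B.1 (Noise in the update of $z$).** We have $z^+=z-\gamma\kappa(rg+m)$, where
$$\mathbb E\|m\|^2\le2rS,\qquad |\mathbb E\langle a,m\rangle|\le r\sqrt{2\delta S}\,\|a\|\quad\text{for each fixed }a\in\mathcal C .$$
If the oracles are unbiased, then $\mathbb Em=0$.

*Proof.* Here $m=(r\Delta-\Pi_I\Delta)+\Pi_Ie$. The first term has mean zero and second moment $r(1-r)\|\Delta\|^2$. This gives the first and the last claim. For the second, Cauchy–Schwarz gives
$$|\mathbb E\langle\Pi_Ia,e\rangle|\le(r\|a\|^2)^{1/2}(2r\delta A)^{1/2}.\qquad∎$$

**Lemma B.2 (Tracking).** The quantity $W=2\|\Delta\|^2+16A$ satisfies $\mathsf D(W)\le-S+90Y$.

*Proof.* Each client participates with probability at least $r$, and $\delta\le1/2$. Hence
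$$\mathbb E\|q^+-\nabla G(y)\|^2\le(1-r/2)A .$$
The decomposition $v^+-g=(\Delta-\Pi_I\Delta)+\Pi_Ie$ is orthogonal, so
$$\mathbb E\|v^+-g\|^2\le(1-r)\|\Delta\|^2+rA .$$
Now use (2) and $\|a+a'\|^2\le(1+r/4)\|a\|^2+(5/r)\|a'\|^2$. This yields
$$\mathsf D(A)\le-\tfrac14A+5Y,\qquad \mathsf D(\|\Delta\|^2)\le-\tfrac34\|\Delta\|^2+\tfrac54A+5Y .$$
Add these with weights $16$ and $2$. ∎

**Proof of Theorem 4.1.** We use the Lyapunov function
$$V=2\big(G(y)-G(y^*)\big)+\frac\mu2\|z-y^*\|^2+\frac{\|u\|^2}{2b}+\frac{\eta}{200b}W .$$

*Step 1: the first three terms.* Convexity gives $G(y^+)-G(y)\le\langle g^+,y^+-y\rangle$. Therefore
$$\mathsf D(G(y))\le\langle g,u\rangle+\eta\|g\|\sqrt S+Y.\tag{3}$$

Next, $\gamma(z-y^*)=u+\eta g+\gamma(y-y^*)$. With Lemma B.1 this gives
$$\begin{aligned}\mathsf D\Big(\frac\mu2\|z-y^*\|^2\Big)\le{}&-\langle g,u\rangle-\eta\|g\|^2-\gamma\langle g,y-y^*\rangle\\&+\gamma\sqrt{2\delta S}\,\|z-y^*\|+b\|g\|^2+2bS.\end{aligned}\tag{4}$$

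Finally,
$$u^+-u=-rbg-bm-r\gamma u+r\gamma\eta\Delta-\eta(g^+-g).$$
By (2), $\langle u,g^+-g\rangle=rY+\eta\langle\Delta,g^+-g\rangle\ge r(Y-\eta\sqrt{SY})$. Expanding the square gives
$$\begin{aligned}\mathsf D\Big(\frac{\|u\|^2}{2b}\Big)\le{}&-\langle g,u\rangle-\frac\gamma b\|u\|^2-\frac\eta bY+\sqrt{2\delta S}\,\|u\|+\frac{\gamma\eta}b\|u\|\sqrt S+\frac{\eta^2}b\sqrt{SY}\\&+\frac5{2b}\Big(b^2\|g\|^2+2b^2S+\gamma^2\|u\|^2+\gamma^2\eta^2S+\eta^2Y\Big).\end{aligned}\tag{5}$$

*Step 2: summation.* Add twice (3), then (4), (5), and $\eta/(200b)$ times Lemma B.2. The terms $\langle g,u\rangle$ cancel. The remaining negative terms, together with the contribution of Lemma B.2, total at most $-M$, where
$$M=\gamma\langle g,y-y^*\rangle+\eta\|g\|^2+\frac\gamma b\|u\|^2+\frac\eta{200b}(S+Y).$$
We have $\langle g,y-y^*\rangle\ge\max\{G(y)-G(y^*),\ \mu\|y-y^*\|^2\}$. It follows that
$$\|g\|^2\le\frac M\eta,\qquad\|u\|^2\le\frac{bM}\gamma,\qquad S+Y\le\frac{200bM}\eta,\qquad\gamma^2\|z-y^*\|^2\le\frac{3bM}\gamma.\tag{6}$$
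The last inequality uses the expression for $\gamma(z-y^*)$ above and $\eta\le b/\gamma$.

By (6), each leftover term is at most an absolute constant times $M$ times the factor listed below.

| Terms | Factor |
|---|---|
| $\eta\lVert g\rVert\sqrt S$ | $\sqrt b$ |
| $Y,\ b\lVert g\rVert^2,\ bS$ | $b/\eta$ |
| $\sqrt{\delta S}\,\lVert u\rVert,\ \gamma\sqrt{\delta S}\,\lVert z-y^*\rVert$ | $\sqrt{\delta b^2/(\eta\gamma)}$ |
| $(\gamma\eta/b)\lVert u\rVert\sqrt S$ | $\sqrt{\gamma\eta}$ |
| $(\eta^2/b)(\sqrt{SY}+Y+\gamma^2S)$ | $\eta$ |
| $(\gamma^2/b)\lVert u\rVert^2$ | $\gamma$ |

By (1), every factor is at most $\eta$. Thus $\mathsf D(V)\le-M/2$ once $\eta$ is a small enough absolute constant.

Also $W\le16S$, so (6) gives $\gamma V\le(2+\frac32+\frac12+16\gamma)M\le5M$. Consequently
$$\mathbb EV^+\le(1-r\gamma/10)\,V .$$

*Step 3: conclusion.* Initially $G(0)-G(y^*)\le R^2/2$, $\|g\|\le R$ and $A\le2R^2$. Since $b\ge\eta^2/\kappa$, the initial value of $V$ is $O(\kappa R^2)$. In every round,
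$$\mathrm{err}_t\le\mathbb E\big[2\|y-y^*\|^2+A\big]=O(\kappa)\,\mathbb EV .$$
This proves the first claim.

For unbiased oracles the third row of the table is absent. Only that row uses the last inequality of (1), and the other three inequalities hold for $\gamma=\eta/\sqrt\kappa$. ∎

## C Instability of fast stationary methods

Assume the hypotheses of Theorem 5.1. Since $n\ge1$, they imply $\kappa\ge8000$. Put $\theta=1-1/(4T)$.

In every problem below, each client $i\ge2$ has $G_i=\frac\mu2\|\cdot\|^2$ and an exact oracle. We write $y^{(t)}$ for the query of client 1. We write its reply as $\mu y^{(t)}-\nu^{(t)}$ and call $\nu^{(t)}$ the *force*.

All oracles are deterministic, so $\nu^{(t)}$ is defined even in rounds when client 1 is not called. Both $y^{(t)}$ and $\nu^{(t)}$ are independent of $\omega_t$.

### C.1 The mean response

**Lemma C.1 (Fast methods respond strongly).** There are real numbers $h_1,h_2,\dots$, depending only on the method and $\mu$, such that
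$$\mathbb Ey^{(t)}=\sum_{k<t}h_{t-k}\,\mathbb E\nu^{(k)} .$$
They are absolutely summable, and $\Gamma:=\sum_kh_k\theta^k\ge\kappa/20$.

*Proof.* Substitute the replies into Definition 3.3 and take expectations. By independence,
$$\mathbb Es^{(t+1)}=\mathsf A'\,\mathbb Es^{(t)}+\mathsf B'\,\mathbb E\nu^{(t)}$$
for fixed $\mathsf A'$ and $\mathsf B'$. Since $s^{(0)}=0$, the convolution formula follows. Let $H(\zeta)=\sum_kh_k\zeta^k$.

Take $d=1$ and $G_1(y)=\frac{\mu+\lambda}2y^2-y$, with $0\le\lambda\le1/2$ and an exact oracle. Then $\nu^{(t)}=1-\lambda y^{(t)}$. The series $U_\lambda(\zeta)=(1-\zeta)\sum_t\mathbb Ey^{(t)}\zeta^t$ therefore satisfies the formal identity
$$U_\lambda\,(1+\lambda H)=H.\tag{7}$$

We have $\mathrm{err}_t\ge p\mu^2\,\mathbb E|y^{(t)}-y_1^*|^2$, so $\mathbb Ey^{(t)}=y_1^*+O(e^{-t/(2T)})$. Hence $U_\lambda$ is analytic on the disc $|\zeta|<e^{1/(2T)}$, and $U_\lambda(1)=y_1^*$.

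For $\lambda=0$ this shows that $H$ is analytic on that disc, which gives summability. It also shows that $H(1)=(1-1/N)\kappa\ge\kappa/2$.

For $\lambda>0$, identity (7) rules out $H(\zeta)=-1/\lambda$. Thus $H$ omits the ray $(-\infty,-2]$, and $\operatorname{Re}\sqrt{H+2}$ is a positive harmonic function on $|\zeta-1|<1/(2T)$.

The point $\theta$ lies at half the radius of this disc, and $H(\theta)$ is real. Harnack's inequality gives $\sqrt{\Gamma+2}\ge\frac13\sqrt{\kappa/2}$. So $\Gamma\ge\kappa/18-2\ge\kappa/20$. ∎

### C.2 The hard problem

The coordinates are *drivers* $a_0,\dots,a_J$ and *followers* $x_{j,k}$, for $0\le j<J$ and $1\le k\le n$. *Stage $j$* consists of $a_j$ and its followers, if any. Define
$$G_1(y)=\frac\mu2\|y\|^2+\phi(y)-a_0,$$
$$\phi(y)=\frac1{16}\sum_{j<J}\Bigg[(a_j-a_{j+1}-2^j)_+^2+\sum_{k=1}^n\Big(\Big|\frac{a_j}{\sqrt n}-x_{j,k}\Big|-\frac{2^jk}{n^{3/2}}\Big)_+^2\Bigg].$$

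Each squared term is a convex, $2$-smooth function of a linear form. The squares of these forms sum to at most $6\|y\|^2$. Hence $\phi$ is convex and $\frac34$-smooth, and Assumption 3.1 holds.

Since $\|\nabla G(0)\|=1$, strong convexity gives $\|y^*\|\le\kappa$. As $w^*=\mu y_i^*$ for $i\ge2$, we get $(N-1)\|w^*\|^2\le1$. In particular $R^2\le\kappa^2+2$.

Write $\operatorname{soft}(x,c)=\operatorname{sign}(x)(|x|-c)_+$, and define
$$\ell_j=\tfrac18(a_j-a_{j+1}-2^j)_+,\qquad \pi_{j,k}=\tfrac18\operatorname{soft}\Big(\frac{a_j}{\sqrt n}-x_{j,k},\ \frac{2^jk}{n^{3/2}}\Big),\qquad \pi_j=\frac1{\sqrt n}\sum_k\pi_{j,k}.$$
With $\ell_{-1}=\ell_J=\pi_J=0$, we have
$$\frac{\partial\phi}{\partial a_j}=\ell_j-\ell_{j-1}+\pi_j,\qquad\frac{\partial\phi}{\partial x_{j,k}}=-\pi_{j,k}.$$

**The oracle.** Let $\xi(y,q)$ be the norm of $\nabla G_1(y)$ restricted to the follower coordinates on which $q$ vanishes. Let $j(y)$ be the largest $j$ with $a_j\ne0$, or $0$ if there is none. Let $\mathbf e_j$ be the unit vector of driver $j$. Client 1 replies
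$$w=\nabla G_1(y)-\sqrt\delta\,\xi(y,q)\,\mathbf e_{j(y)} .$$
This is a $\delta$-inexact oracle, because $\xi\le\|q-\nabla G_1(y)\|$. The force is
$$\nu=-\nabla\phi(y)+\mathbf e_0+\sqrt\delta\,\xi\,\mathbf e_{j(y)}.\tag{8}$$

**Second moments.** Let $B=\max\{1,\sup_t\mathrm{err}_t\}$. We may assume that $B$ is finite.

The reply is exact on the followers, so $\xi\le\|w\|$ and $\|\nabla G_1(y)\|\le2\|w\|$. Strong convexity then gives $\mu\|y\|\le2\|w\|+1\le2\|w-w^*\|+3$. By independence from $\omega_t$,
$$\mathbb E\|y^{(t)}\|^2\le Q:=25\kappa^2B/p\qquad\text{for all }t.\tag{9}$$

**Discounted averages.** For a process $X$, put
$$\overline X=(1-\theta)\sum_{t\ge0}\theta^t\,\mathbb EX^{(t)} .$$
By (9), all the averages below converge absolutely. Lemma C.1 gives
$$\overline y=\Gamma\,\overline\nu.\tag{10}$$

**Stage times.** Let $\sigma_0=-1$. For $j<J$, let $\sigma_{j+1}$ be the first round $t>\sigma_j$ in which client 1 is called and $a_j^{(t)}>2^j$, or $\infty$ if there is none. Define
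$$P_j=\mathbb E\,\theta^{\sigma_j+1}=\overline{\mathbf 1\{t>\sigma_j\}},\qquad F_j=\mathbf 1\{j=0\}+\sqrt\delta\ \overline{\xi\,\mathbf 1\{j(y)=j\}} .$$
Thus $P_0=1$, and $F_j\ge0$ is the average external push on driver $j$.

### C.3 Bounds on the push

**Lemma C.2 (Stages start in order).** If $t\le\sigma_j$, then every vector of $s^{(t)}$ vanishes on stages $j,\dots,J$.

*Proof.* The case $j=0$ is vacuous. For $j\ge1$ we use induction on $t$, starting from $s^{(0)}=0$.

Let $t<\sigma_j$, and suppose that client 1 is called in round $t$. Then $a_{j-1}^{(t)}\le2^{j-1}$. This follows from the definition of $\sigma_j$ if $t>\sigma_{j-1}$, and from the induction hypothesis otherwise.

Hence $\ell_{j-1}=0$ and $j(y)<j$, so the reply of client 1 vanishes on stages $j,\dots,J$. The other replies vanish there too, and therefore so does $s^{(t+1)}$. ∎

**Lemma C.3 (The oracle supplies a large push).** For $0\le j<J$,
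$$F_j\ \ge\ \frac{\sqrt\delta\,2^j}{8n^{3/2}}\,(6P_{j+1}-P_j).$$

*Proof.* Consider the largest value of $|a_j|$ over the calls of client 1 so far, starting from $0$ and truncated at $2^j$. Take a call in a round $t$ with $\sigma_j<t\le\sigma_{j+1}$. Let $m$ and $m'$ be this record before and after the call. We claim that
$$\xi\,\mathbf 1\{j(y)=j\}\ \ge\ \frac{m'-m-2^j/n}{8\sqrt n}.\tag{11}$$

This is trivial if $m'=m$. Otherwise $m<2^j$ and $a_j\neq0$, so Lemma C.2 gives $j(y)=j$. Choose $k\in\{1,\dots,n\}$ with
$$m\le2^jk/n\le m+2^j/n .$$
All earlier calls had $|a_j|\le2^jk/n$. By induction, coordinate $x_{j,k}$ was zero in every earlier reply of every client. It is therefore zero in the present query and guess. The present gradient has absolute value at least $(m'-2^jk/n)/(8\sqrt n)$ in this coordinate, which proves (11).

The increments $m'-m$ are nonnegative, and they sum to $2^j$ when $\sigma_{j+1}$ is finite. Multiply (11) by $\theta^t$ and sum, with $\theta^\infty=0$:
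$$\sum_{t:\,1\in I_t}\theta^t\,\xi^{(t)}\mathbf 1\{j(y^{(t)})=j\}\ \ge\ \frac{2^j}{8\sqrt n}\Bigg(\theta^{\sigma_{j+1}}-\frac1n\sum_{t>\sigma_j:\,1\in I_t}\theta^t\Bigg).$$

The event $1\in I_t$ is independent of the past, and $p/(1-\theta)=4pT$. Taking expectations gives
$$4pT\ \overline{\xi\,\mathbf 1\{j(y)=j\}}\ \ge\ \frac{2^j}{8\sqrt n}\Big(P_{j+1}-\frac{4pT}nP_j\Big).$$
Divide by $4pT$ and use $4pT\le n/6$. ∎

**Lemma C.4 (The chain absorbs only a small push).** Let $Z=\max_{0\le j\le J}3^jP_j$. If $\overline{a_J}\le(2/3)^J$, then for every $j$,
$$F_j\le\frac{33Z}\Gamma\Big(\frac23\Big)^j .$$

*Proof.* By Lemma C.2, the following inequalities hold in every round, for $j<J$:
$$8\pi_{j,k}\le\frac{a_j}{\sqrt n}-x_{j,k}+\frac{2^j}{\sqrt n}\mathbf 1\{t>\sigma_j\},\qquad a_j\le a_{j+1}+8\ell_j+2^j\,\mathbf 1\{t>\sigma_j\}.\tag{12}$$

On a follower, (8) and (10) give $\overline{x_{j,k}}=\Gamma\,\overline{\pi_{j,k}}$. Averaging the first inequality of (12) and summing over $k$, we get
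$$(8+\Gamma)\,\overline{\pi_j}\le\overline{a_j}+2^jP_j .$$

On a driver, (8) and (10) give
$$\overline{a_j}/\Gamma=F_j+\overline{\ell_{j-1}}-\overline{\ell_j}-\overline{\pi_j}.$$

Put $Z'=\max_j(3/2)^j(\overline{a_j})_+$. Since $2^jP_j\le Z(2/3)^j$, the last two displays imply, for $0\le j\le J$,
$$F_j+\overline{\ell_{j-1}}\le\overline{\ell_j}+\frac{2Z'+Z}\Gamma\Big(\frac23\Big)^j .$$
Sum this from $j$ to $J$. As all pushes are nonnegative and $\ell_J=0$,
$$F_j+\overline{\ell_{j-1}}\le\frac{3(2Z'+Z)}\Gamma\Big(\frac23\Big)^j.\tag{13}$$

Now average the second inequality of (12), and bound $\overline{\ell_j}$ by (13) at index $j+1$. Since $\Gamma\ge400$, for $j<J$ we obtain
$$\Big(\frac32\Big)^j\,\overline{a_j}\ \le\ \frac23Z'+\frac{16}\Gamma(2Z'+Z)+Z\ \le\ \frac34Z'+\frac54Z .$$
For $j=J$ the left side is at most $1\le Z$ by hypothesis. Hence $Z'\le\frac34Z'+\frac54Z$, that is, $Z'\le5Z$.

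Substitute this into (13) and use $\overline{\ell_{j-1}}\ge0$. ∎

### C.4 Proof of Theorem 5.1

Suppose that $\overline{a_J}\le(2/3)^J$, so that Lemma C.4 applies. There are two cases.

- The maximum defining $Z$ is attained at index $0$. Then $Z=1$ and $1\le F_0\le33/\Gamma$, which is false.
- It is attained at an index $j+1\ge1$. Then $6P_{j+1}-P_j\ge Z3^{-j}$. Lemmas C.3 and C.4 give $\sqrt\delta/(8n^{3/2})\le33/\Gamma\le660/\kappa$. So $n^{3/2}\ge\sqrt\delta\,\kappa/5280$, whereas the hypothesis of the theorem says that $n^{3/2}\le\sqrt\delta\,\kappa/8000$.

Both cases are impossible, so $\overline{a_J}>(2/3)^J$.

On the other hand, $\sigma_J=t$ implies $a^{(t)}_{J-1}>2^{J-1}$. By (9) and Markov's inequality,
$$P_J\le\sum_{t\ge0}\theta^{t}\,4^{1-J}Q=16\,T\,Q\,4^{-J}.$$
Since $a_J$ vanishes for $t\le\sigma_J$, Cauchy–Schwarz gives
$$\overline{a_J}\le\sqrt{QP_J}\le4\sqrt T\,Q\,2^{-J}.$$
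Therefore $Q\ge(4/3)^J/(4\sqrt T)$. Substituting $Q=25\kappa^2B/p$ proves the theorem. ∎

## D Derivation of the remaining results

**Proof of Theorem 5.2.** We first show that $T\ge\sqrt\kappa/(8p)$. This part is the standard chain argument of Nesterov, used with random sampling in [1, 19].

Keep the clients $i\ge2$ of Appendix C and use exact oracles. Let $\varrho\in(0,1)$ solve $(1-\varrho)^2/\varrho=8\mu N/(N-1)$. Then $\log(1/\varrho)\le(1-\varrho)/\sqrt\varrho\le4/\sqrt\kappa$. For $d\ge2$ take
$$G_1(x)=\frac\mu2\|x\|^2+\frac1{16}\sum_{k<d}(x_k-x_{k+1})^2+\frac{1-\varrho}{16}x_d^2-x_1 .$$
Assumption 3.1 holds, and $R^2\le\kappa^2+2$ as before.

The optimality condition is $w^*=\nabla G_1(y_1^*)=-\mu y_1^*/(N-1)$. Substitution shows that the $k$th coordinate of $w^*$ is $-c\varrho^k$, with $c>0$ independent of $d$.

Let $K_t$ be the number of calls of client 1 before round $t$. Its reply in round $t$ is supported on the first $K_t+1$ coordinates. Taking $d=t+2$ and using Jensen's inequality,
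$$\mathrm{err}_t\ge pc^2\,\mathbb E\varrho^{2K_t+4}\ge pc^2\varrho^4e^{-8pt/\sqrt\kappa}.$$
Letting $t\to\infty$ gives $T\ge\sqrt\kappa/(8p)$.

In particular $24pT\ge4$, so $n=\lceil24pT\rceil\le30pT$. A method with time constant $T$ has $\sup_t\mathrm{err}_t\le CR^2$ in every dimension. This contradicts the conclusion of Theorem 5.1 for large $J$. Hence $30pT\ge n>\delta^{1/3}\kappa^{2/3}/400$. ∎

**Proof of Corollary 5.3.** With exact gradients, the proof of [1, Theorem D.1] shows that
$$\mathbb E\big[G(y^{(t)})-G(y^*)+c\|z^{(t)}-y^*\|^2\big]$$
contracts by the factor $1-(1+\sqrt\kappa/r)^{-1}$ in each iteration, for some $c>0$. Here $y^{(t)}$ and $z^{(t)}$ are the two iterates of AccFedDCD, and the query is a convex combination of them.

The first hypothesis of Theorem 5.1 therefore holds with $T=2\sqrt\kappa/r$. Since $p\le4r$, we have $n\le193\sqrt\kappa$. The second hypothesis then holds whenever $\delta\sqrt\kappa\ge C_1:=(400\cdot193)^3$. Let $J\to\infty$. ∎

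**Proof of Corollary 6.1.** A chain of $K$ calls is a $\delta^K$-inexact oracle, so Theorem 4.1 gives the upper bound.

For the lower bound, add one coordinate to the problem of Appendix C, on which every $G_i$ equals $\frac\mu2x^2$. Compute $\xi$ from the query and the first guess. Give the $k$th reply of client 1 an error of norm $\delta^{k/2}\xi$. Its component along $\mathbf e_{j(y)}$ is $-\delta^{K/2}\xi$, and the rest lies on the new coordinate. Every call then satisfies the inequality of Definition 3.2.

On the original coordinates, all replies of a client within a round coincide. There the method acts as a stationary method, obtained by adding the coefficients of these replies. It faces the oracle of Appendix C with $\delta^K$ in place of $\delta$. With exact oracles it acts as the same stationary method. The proofs of Theorems 5.1 and 5.2 now apply. ∎

**Proof of Corollary 6.2.** Let $w^1,w^2,\dots$ be the replies of a chain of calls at $y$, starting from the guess $q$. Independently draw an integer $L\ge0$ with $\Pr(L\ge k)=(3/4)^k$, and return
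$$w^9+\sum_{k=1}^{L}(4/3)^k\,(w^{9+k}-w^{8+k}).$$
This uses $9+\mathbb EL=12$ calls on average. The expectation telescopes to $\nabla G_i(y)$.

By Minkowski's inequality and $\delta\le1/2$, the root mean square error is at most
$$\Big(2^{-9/2}+\frac18\sum_{k\ge1}(2/3)^{k/2}\Big)\|q-\nabla G_i(y)\|\ \le\ 2^{-1/2}\,\|q-\nabla G_i(y)\| .$$
So this is an unbiased $\frac12$-inexact oracle, and the second part of Theorem 4.1 applies. ∎
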